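# Spectral Clustering with Heavy-Tailed Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized-cut clustering relies on an eigenvector that is nearly constant on each cluster. Neville, Adler and Jensen argued that such an eigenvector emerges in large samples when similarities have finite variance. We determine how heavy the tails can be. In our model, similarities are independent given the node states, and degrees are of order $n^\gamma$ with $0<\gamma\le1$. We assume a uniformly bounded moment above the first, a lower bound on expected degrees, and a simple population eigenvalue other than $0,\pm1$.

For power-law densities of tail index $a$ and for $2\le p<\infty$, some eigenvector converges to the population eigenfunction in degree-weighted $L^p$ if and only if $a>1+(1-1/p)/\gamma$. For dense data and $p=2$, the critical index is therefore $3/2$. Strictly below the $L^2$ threshold, every eigenvector is asymptotically orthogonal to the target. For general tails, we give a necessary and sufficient condition for convergence of the second eigenvector, which is the one used by the algorithm.

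## 1 Introduction

Clustering relational data begins with a score for each pair of objects, computed from their links and attributes. Many natural scores are unbounded. For example, a few pairs of firms trade far more than the rest, and a few pairs of hosts exchange most of the traffic in a network. An analysis of a clustering algorithm should say how much of this variation the algorithm tolerates.

Neville, Adler and Jensen [12] studied the normalized-cut algorithm of Shi and Malik [14] with random similarities. Their main result (Proposition 4 of [12]) asserts that the random walk matrix has an eigenvector converging to a piecewise constant vector, provided that the mean transition matrix between the two clusters is nonsingular. Their argument treats dense data with finite variance. It specifies no norm, and it leaves open whether the algorithm selects this eigenvector. The later consistency theorems known to us assume bounded or light-tailed similarities [4, 6, 8, 10, 13].

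We give sharp answers, for both dense and polynomially sparse data. The table shows the outcome for two clusters, degrees of order $n^\gamma$ and power-law densities of tail index $a$. It assumes the conditions of section 2, with the cluster vector as the leading nontrivial population eigenfunction.

| Tail index | Dense case | Behavior |
|---|---|---|
| $a>1+\frac1\gamma$ | $a>2$ | The second eigenvector converges uniformly. |
| $1+\frac1{2\gamma}<a\le1+\frac1\gamma$ | $\frac32<a\le2$ | Some eigenvector converges in $L^2$, but the second does not. |
| $a=1+\frac1{2\gamma}$ | $a=\frac32$ | No eigenvector converges in $L^2$. |
| $1<a<1+\frac1{2\gamma}$ | $1<a<\frac32$ | All eigenvectors become orthogonal to the cluster vector. |

The last three rows cannot be reached by the usual eigengap argument, because large similarities create spurious eigenvalues around the informative one. We also show that the statement in [12] needs an additional hypothesis when similarities depend on attributes.

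We first describe the model and the algorithm. We then identify the possible limits and characterize when the algorithm finds them. Our main result, proposition 3, comes next. We close with consequences for metric design and a review of related work.

## 2 Clustering Relational Data

Each of $n$ objects has a *state* $\xi_i$, which records its cluster and its attribute values. The states are independent with law $\mu$. Given the states, the scores $Y_{ij}=Y_{ji}\ge0$, $i<j$, are independent. The law of $Y_{ij}$ depends symmetrically on $(\xi_i,\xi_j)$ and does not depend on $n$. Fix $\gamma\in(0,1]$ and set
$$S(i,j)=B_{ij}Y_{ij},\qquad S(i,i)=0,$$
where the $B_{ij}=B_{ji}$ are Bernoulli$(n^{\gamma-1})$ variables, independent of each other and of everything else. The dense setting of [12] is $\gamma=1$. Since $Y_{ij}$ may have an atom at zero, link probabilities can depend on clusters and attributes.

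Let $k(\xi,\xi')$ be the conditional mean of a score. Define
$$h(\xi)=\int k(\xi,\xi')\,d\mu(\xi'),\qquad \mathcal Pg(\xi)=\frac1{h(\xi)}\int k(\xi,\xi')g(\xi')\,d\mu(\xi').$$
We make three assumptions.

- **(A1)** For some $\eta\in(0,1]$, $\mathbb E[Y_{12}^{1+\eta}\mid\xi_1,\xi_2]$ is uniformly bounded.
- **(A2)** $\inf h>0$.
- **(A3)** $\lambda$ is a simple eigenvalue of $\mathcal P$ with $0<|\lambda|<1$.

The operator $\mathcal P$ is compact and self-adjoint on $L^2(h\,d\mu)$. Let $\varphi$ be a unit eigenfunction for $\lambda$. It is bounded, because $\varphi=\mathcal P\varphi/\lambda$. Our target is the vector $f_i=\varphi(\xi_i)$. We call $\lambda$ *leading* if it is positive and the only eigenvalue above it is the simple eigenvalue $1$.

For $a>1$, the scores have *tail index at least $a$* if every conditional law has a density at most $Cx^{-1-a}$ on $[x_0,\infty)$. They have *tail index $a$* if that density is also at least $cx^{-1-a}$ there. The positive constants $x_0,c,C$ must not depend on the states.

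## 3 Spectral Clustering

### 3.1 Algorithm

Put $W_{ij}=n^{-\gamma}S(i,j)$, $d_i=\sum_jW_{ij}$, $D=\operatorname{diag}(d_i)$ and $P=D^{-1}W$. The algorithm of [14] thresholds the *second eigenvector* of $P$, meaning the one with the second largest eigenvalue.

The matrix $P$ is self-adjoint with respect to $\pi_i=d_i/\sum_jd_j$, so we use the norms
$$\|x\|_{p,\pi}=\Big(\sum_i\pi_i|x_i|^p\Big)^{1/p}.$$
We say that *some eigenvector converges in $L^p$* if $\inf_x\|x-f\|_{p,\pi}\to0$ in probability. Here $x$ ranges over all eigenvectors of $P$, with any scaling. The case $p=\infty$ is uniform convergence.

Below, $\|\cdot\|$ is the Euclidean or operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. A function of the state is identified with its vector of values. The letters $c,C$ denote positive constants, and "whp" means with probability tending to one.

### 3.2 Algorithm Correctness

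We first separate out the similarities that are comparable to a whole row sum. Fix a small $\varepsilon>0$ and call a pair $e=\{i,j\}$ *heavy* if $W_{ij}>\varepsilon$. Form $W'$ by replacing each heavy entry with a fresh sample from its law, conditioned on the states and on being at most $\varepsilon$. Let $D'$ be the degree matrix of $W'$. For heavy $e$, put $y_e=W_{ij}-W'_{ij}>0$.

Let $\mathcal F$ be generated by the states and $W'$. Given the states, $W'$ is independent of the positions and values of the heavy entries. Hence, given $\mathcal F$, different pairs remain independent, and their heavy parts keep their original laws.

Set $\kappa=\gamma\eta/4$ and $t=n^{-\kappa}$. Write
$$W'=M+E+Z,$$
where $Z$ contains the entries above $t$, and $M$ is the mean of $W'-Z$ given the states. The next two lemmas are proved in the appendix.

**Lemma 1.** *Assume (A1) and (A2). Given the states, $\mathbb P(W_{ij}>t)\le Cn^{-1-2\kappa}$. For each fixed bounded function $g$, the following hold whp.*

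*(a) Each row of $W$ has at most $\lceil1/\kappa\rceil$ entries above $t$. At most $n^{1-\kappa}$ rows have such an entry, and these entries sum to $o(n)$. The same is true of $W'$.*

*(b) $M_{ij}=(k(\xi_i,\xi_j)+o(1))/n$ uniformly over $i\ne j$, $\|E\|\le n^{-\kappa/3}$, and $\|(M+E)g-h\,\mathcal Pg\|_\infty=o(1)$.*

*(c) $c\le D'_{ii}\le C$ and $\pi_i\ge c/n$ for all $i$, and $\|Pg-\mathcal Pg\|_{2,\pi}=o(1)$.*

**Lemma 2.** *Assume (A1)–(A3). There is $r>0$ such that, for small enough $\varepsilon$, the following hold whp with constants independent of $\varepsilon$.*

*(a) The matrix $D'^{-1}W'$ has exactly one eigenvalue $\lambda'$ within $3r$ of $\lambda$, and $\lambda'=\lambda+o(1)$. It is the second largest if $\lambda$ is leading. Its eigenvector $v$, suitably signed and scaled so that $v^TD'v=n$, satisfies*
$$\|v-f\|=o(\sqrt n),\qquad \|v-f\|_\infty\le C\max_{i,j}W'_{ij}+o(1).$$

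*(b) Let*
$$G(\nu)=(\nu D'-W')^{-1}-\frac{vv^T}{n(\nu-\lambda')},$$
*extended analytically to $\nu=\lambda'$. There is a symmetric $\mathcal F$-measurable matrix $\bar G$ with $\|\bar G\|_\infty\le C$ such that $|G_{ij}(\nu)|+|\partial_\nu G_{ij}(\nu)|\le\bar G_{ij}$ whenever $|\nu-\lambda|\le r$.*

We can now identify the possible limits.

**Proposition 1.** *Assume (A1) and (A2). If eigenvectors of $P$ converge in $L^2$ to a nonzero bounded function $g$ of the state, then $g$ is an eigenfunction of $\mathcal P$.*

*Proof.* The matrix $P$ is a contraction for $\|\cdot\|_{2,\pi}$. If $Px=\nu x$, lemma 1(c) therefore gives $\|\mathcal Pg-\nu g\|_{2,\pi}\le2\|x-g\|_{2,\pi}+o(1)$. Since $\pi_i\ge c/n$, the law of large numbers yields $\min_{|\nu|\le1}\int(\mathcal Pg-\nu g)^2d\mu=0$. □

With two clusters, a nonconstant piecewise constant eigenfunction exists exactly when the probability under $\mathcal P$ of entering each cluster depends only on the current cluster. This is the population form of the block-stochastic condition of Meila and Shi [11]. If $R$ is the resulting $2\times2$ transition matrix, the eigenvalue is $\lambda=\det R$, which is the quantity required to be nonzero in [12]. Under (A3), $\varphi$ then takes one positive and one negative value.

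The condition is automatic when mean similarities depend only on the clusters. In general it does not follow from the hypotheses of [12]. For example, let the score indicate a match on one informative but noisy binary attribute. The transition probabilities then vary within each cluster, so proposition 1 excludes every nonconstant piecewise constant limit. We work with a general $\varphi$, which covers this situation as well as any fixed number of clusters.

**Proposition 2.** *Assume (A1)–(A3), and consider the condition*
$$x^{1+1/\gamma}\,\mathbb P(Y_{12}>x)\to0\qquad(x\to\infty).\tag{1}$$

*(i) If (1) holds, some eigenvector converges uniformly. It is the second eigenvector if $\lambda$ is leading.*

*(ii) If (1) fails and $\lambda$ is leading, the second eigenvector does not converge to $f$ in $L^2$ under any scaling.*

*(iii) If (1) fails and $\inf|\varphi|>0$, no eigenvector converges uniformly.*

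*Proof.* Under (1), $n^2\mathbb P(W_{12}>s)=n^{1+\gamma}\mathbb P(Y_{12}>sn^\gamma)\to0$ for each $s>0$. Thus $\max W_{ij}\to0$ in probability and $W=W'$ whp. Lemma 2(a) gives (i).

Suppose that (1) fails, with its left side bounded below along $x_\ell\to\infty$. Fix a large $K$ and take $n=\lfloor(x_\ell/K)^{1/\gamma}\rfloor$. The number $X$ of pairs with $W_{ij}>K$ has mean bounded away from zero. Disjoint pairs are independent, so the first bound in lemma 1 gives
$$\mathbb EX^2\le(\mathbb EX)^2+(1+o(1))\mathbb EX.$$
By the same bound, the expected number of these pairs that meet another entry above $t$ is $o(\mathbb EX)$. Apply the Paley–Zygmund and Markov inequalities. With probability bounded below, some pair has $W_{ij}>K$ while all other entries in rows $i,j$ are at most $t$. These other entries sum to at most $C$, by lemma 1(b).

The normalized cut of $\{i,j\}$ is then at most $C/K+o(1)$. By the variational principle, the second eigenvalue is at least $1-C/K-o(1)$. On the other hand, every eigenpair $(\nu,x)$ satisfies
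$$|\nu-\lambda|\,|\langle x,f\rangle_\pi|=|\langle x,Pf-\lambda f\rangle_\pi|\le o(1)\|x\|_{2,\pi}.$$
Taking $K$ large proves (ii).

If $\|x-f\|_\infty\to0$, the last display gives $\nu\to\lambda$. Rows $i$ and $j$ of $Px=\nu x$ give $|\nu x_i-x_j|+|\nu x_j-x_i|\le C/K$. Hence $(1-\nu^2)|x_i|\le C/K$, which contradicts $\inf|\varphi|>0$ for large $K$. □

For two block-stochastic clusters with $\lambda$ leading, condition (1) thus makes the signs of the second eigenvector recover the partition exactly, whp. For dense data, (1) is slightly weaker than finite variance.

### 3.3 Asymptotic Analysis

When (1) fails, an informative eigenvector may still exist deeper in the spectrum. Its existence is what [12] asserts, and our main result determines when it survives.

**Proposition 3.** *Assume (A1)–(A3). For $2\le p<\infty$, put*
$$a_p=1+\frac{1-1/p}{\gamma}.$$

*(i) If the scores have tail index at least $a$ for some $a>a_p$, then some eigenvector converges in $L^p$.*

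*(ii) If they have tail index $a\le a_p$, then no eigenvector converges in $L^p$.*

*(iii) If they have tail index $a<a_2$, then, with the supremum taken over all eigenvectors of $P$,*
$$\sup_x\frac{|\langle x,f\rangle_\pi|}{\|x\|_{2,\pi}\|f\|_{2,\pi}}\to0\quad\text{in probability}.$$

Write
$$\beta=1-\gamma(a-1),\qquad N=n^\beta,$$
so that $a>a_p$ is equivalent to $\beta<1/p$. The intuition is as follows. There are about $N$ heavy pairs, and each creates a spurious eigenvalue. The closest lies about $1/N$ from the informative eigenvalue, and it forces an eigenvector entry of size $N$. Such an entry is negligible in $L^p$ when $N^p=o(n)$.

*Proof.* **Step 1: reduction to the heavy pairs.** A subscript $e$ denotes restriction to the two coordinates of a pair. For $y>0$, define
$$J_\nu=\begin{pmatrix}-\nu&1\\1&-\nu\end{pmatrix},\qquad H_e(y,\nu)=(yJ_\nu)^{-1}-G_{ee}(\nu).$$
Since $\varphi$ is orthogonal to the constants, there is $c_0>0$ for which both $\{\varphi\ge c_0\}$ and $\{\varphi\le-c_0\}$ have positive measure. Call $\{i,j\}$ *eligible* if $|f_i|,|f_j|\ge c_0$ and $\lambda f_if_j>0$. Whp at least $cn^2$ pairs are eligible. The appendix proves the following.

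**Lemma 3.** *For small enough $\varepsilon$, the following holds whp for every pair $e$ and every real $\nu$ with $|\nu-\lambda|\le r$. There are an $\mathcal F$-measurable number $y_e^*(\nu)\in[2\varepsilon,C]$, which is $C$-Lipschitz in $\nu$, and a unit vector $u_e(\nu)$ such that*
$$H_e(y_e^*(\nu),\nu)u_e(\nu)=0,\qquad \|H_e(y,\nu)^{-1}\|\le C\Big(1+\frac1{|y-y_e^*(\nu)|}\Big).$$
*If $e$ is eligible, then $|u_e(\nu)^Tv_e|\ge c$.*

Fix such an $\varepsilon$, and allow constants to depend on it. Condition on $\mathcal F$, in the event where the conclusions about $W'$ hold.

If $\rho_e$ is the tail density of the score of $e$, then its entry in $W$ has density $n^{2\gamma-1}\rho_e(n^\gamma w)$ at $w>\varepsilon$. Thus $e$ is heavy with probability at most $CN/n^2$, and $y_e$ has a sub-probability density at most $CN/n^2$. When the tail index equals $a$, this density is at least $cN/n^2$ on each fixed compact subset of $(\varepsilon,\infty)$.

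Let $T$ be the set of endpoints of heavy pairs. The matrix $\nu D-W$ is obtained from $\nu D'-W'$ by subtracting $y_eJ_\nu$ on each heavy pair. For an eigenpair $(\nu,x)$ of $P$, put
$$q=(\nu D'-W')x,\qquad \alpha=v^TD'x/n.$$
Then $q$ is supported on $T$. The definition of $G$ gives
$$(\nu D'-W')G(\nu)=I-D'vv^T/n.\tag{2}$$
Consequently
$$n\alpha(\nu-\lambda')=v^Tq,\qquad x=\alpha v+G(\nu)q,\tag{3}$$
where the first identity holds for every $\nu$ and the second for $|\nu-\lambda|\le r$.

Call a heavy pair *isolated* if it meets no other heavy pair. For such a pair $q_e=y_eJ_\nu x_e$, so
$$H_e(y_e,\nu)q_e=\alpha v_e+(Vq)_e,\qquad (Vq)_e:=\sum_{j\in T\setminus e}G_{ej}(\nu)q_j.\tag{4}$$
Conversely, suppose that all heavy pairs are isolated, and that $q$ is supported on $T$ and solves (4) and the first equation of (3). Then (2) shows that $x=\alpha v+G(\nu)q$ satisfies $Px=\nu x$.

**Step 2: proof of (i).** By decreasing $a$ if necessary, assume $0<\beta<1/p\le1/2$. The expected number of intersections between heavy pairs is $O(N^2/n)$, so whp all heavy pairs are isolated.

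For heavy $e$, let $\omega_e=1+|y_e-y_e^*(\lambda')|^{-1}$. The density bound gives $\max_e\omega_e\le N\log n$ whp. It also gives
$$\mathbb E[\omega_e;\ e\text{ heavy},\ \omega_e\le N\log n]\le CNn^{-2}\log n.$$
Put $\bar G_{ee'}=\sum_{i\in e,j\in e'}\bar G_{ij}$. These numbers sum to at most $Cn^3$ over all $e,e'$. By independence and Markov's inequality, the sums over heavy pairs satisfy, whp,
$$\sum_e\omega_e\le N\log^2n,\qquad \sum_{e\ne e'}\bar G_{ee'}\omega_{e'}\le\frac{N^2\log^2n}{n}=o(1).\tag{5}$$

Let $|\nu-\lambda'|\le n^{-1/2}$. Since $N\log n=o(\sqrt n)$, lemma 3 gives $\|H_e(y_e,\nu)^{-1}\|\le C\omega_e$. By (5), the map
$$q\mapsto\big(H_e(y_e,\nu)^{-1}(v_e+(Vq)_e)\big)_e$$
is a contraction in the norm $\max_e\|q_e\|/\omega_e$. Hence (4) with $\alpha=1$ has a solution $q(\nu)$, continuous in $\nu$, with $\|q_e\|\le C\omega_e$.

Now $|v^Tq(\nu)|\le CN\log^2n=o(\sqrt n)$. Therefore $n(\nu-\lambda')-v^Tq(\nu)$ changes sign on the interval. At a zero we obtain $x=v+G(\nu)q$ with $Px=\nu x$ and
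$$\sum_i|x_i-v_i|\le CN\log^2n.$$
The degree $d_i$ is bounded unless $i$ lies in a heavy pair with $y_e>1$. On such a pair, $d_i\le Cy_e$ and $\|x_e\|\le C\|q_e\|/y_e$. It follows that
$$\sum_id_i|x_i-f_i|^p\le C\sum_i|v_i-f_i|^p+C(N\log^2n)^p+C\sum_ey_e.$$
The three terms are $o(n)$ by lemma 2(a), the inequality $\beta<1/p$, and lemma 1(a), respectively. In particular $x\ne0$, and (i) follows.

**Step 3: controlling interactions between heavy pairs.** From now on the tail index equals $a$, and $0<\beta<1$. Choose $\theta\in(0,\beta)$ with
$$2\theta\le\min\{\kappa/3,(1-\beta)/2\}.$$
If $\beta>1/2$, require also $\theta<2\beta-1$.

Call a heavy pair *near* if $|y_e-y_e^*(\lambda')|\le n^{-\theta}$. Each pair is near with probability of order $Nn^{-2-\theta}$. Let $T_1$ consist of the endpoints of those heavy pairs that are isolated, are not near, and have both rows of $Z$ equal to zero. Put $T_2=T\setminus T_1$. Then $|T|\le CN$ both in expectation and whp, and
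$$\mathbb E|T_2|\le CN(N/n+n^{-\theta}+n^{-\kappa})\le CNn^{-\theta}.$$

Set $r_1=n^{\beta-1}\log n$ and $r_2=n^{-\theta}r_1$. Let $\mathcal A$ be the set of eligible, isolated, near pairs $e$ for which
$$\sum_{i\in e}\ \sum_{j\in T_\ell\setminus e}\bar G_{ij}\le r_\ell\qquad(\ell=1,2).\tag{6}$$
We claim that $|\mathcal A|\ge cNn^{-\theta}$ whp. By Chernoff's bound there are at least $cNn^{-\theta}$ eligible near pairs. The expected number of near pairs that are not isolated is $o(Nn^{-\theta})$.

To handle (6), let $U$ be $T$ or $T_2$. Both sets can only grow when a heavy pair is added. If $e$ is isolated, $U\setminus e$ equals the set computed with $e$ declared not heavy. That set is contained in $U$ and is independent of the status of $e$. Since $\bar G$ has bounded column sums,
$$\mathbb E\sum_{e\text{ near, isolated}}\ \sum_{i\in e}\ \sum_{j\in U\setminus e}\bar G_{ij}\le CNn^{-\theta}\,\frac{\mathbb E|U|}{n}.$$
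The expected number of isolated near pairs violating (6) is therefore $O(Nn^{-\theta}/\log n)$, which proves the claim.

We also have, whp, for all $j$ and for $\ell=1,2$,
$$\sum_{e\text{ near}}\ \sum_{i\in e}\min(\bar G_{ij},r_\ell)\le Cr_\ell\log n.\tag{7}$$
Indeed, the pairs contribute independent terms of size at most $2r_\ell$, with total mean at most $Cr_\ell$, so Bernstein's inequality and a union bound apply. The squared norm of a matrix is at most the product of its largest absolute row and column sums. Hence (6) and (7) give
$$\|V_{\mathcal A,T_\ell}\|\le Cr_\ell\sqrt{\log n}.\tag{8}$$

Now take any eigenpair, scaled so that $x^TDx=n$. Then $|\alpha|\le1$ and $\|q\|\le C\sqrt n$. The bounds $\|v-f\|=o(\sqrt n)$ and $\sum_ey_e=o(n)$, with Cauchy–Schwarz, show that
$$f^TDf=n+o(n),\qquad f^TDx=\alpha n+o(n).\tag{9}$$
Thus $\alpha$ is the cosine between $x$ and $f$, up to $o(1)$.

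Suppose that $|\alpha|\ge\alpha_0$ for a fixed $\alpha_0>0$. By (3),
$$|\nu-\lambda'|\le C\sqrt{N/n}\le Cn^{-2\theta}.\tag{10}$$
By (2), $G-(\nu D')^{-1}=(\nu D')^{-1}(W'G-D'vv^T/n)$. On the rows in $T_1$ we have $W'=M+E$. Restricted to those rows, the right side therefore has norm at most
$$C\big(\sqrt{N/n}+n^{-\kappa/3}\big)\le Cn^{-2\theta}.$$
Zeroing the $2\times2$ diagonal blocks at most doubles a norm, so $\|V_{T_1,T}\|\le Cn^{-2\theta}$.

The pairs making up $T_1$ are not near, so lemma 3 and (10) give $\|H_e(y_e,\nu)^{-1}\|\le Cn^\theta$ for them. Equation (4) now yields
$$\|q_{T_1}\|\le Cn^\theta\big(\sqrt N+n^{1/2-2\theta}\big)\le Cn^{1/2-\theta}.$$
Combining this with (8) and $\|q_{T_2}\|\le C\sqrt n$, we obtain
$$\sum_{e\in\mathcal A}\|(Vq)_e\|^2\le Cn^{2\beta-1-2\theta}\log^3n.\tag{11}$$
Finally, multiplying (4) by $u_e(\nu)^T$ gives
$$c|\alpha|\le C\,|y_e-y_e^*(\nu)|\,\|q_e\|+\|(Vq)_e\|\qquad(e\in\mathcal A).\tag{12}$$

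Condition further on which pairs are heavy, which are near, and all $y_e$ with $e\notin\mathcal A$. The variables $(y_e)_{e\in\mathcal A}$ remain independent. Each has density of order $n^\theta$ on its interval $|y-y_e^*(\lambda')|\le n^{-\theta}$. On the high-probability events above, (9)–(12) hold for every value of these variables.

**Step 4: proof of (iii).** Here $\beta>1/2$. Put $\delta=n^{\beta-1-\theta}$, so that $N\delta=n^{2\beta-1-\theta}$ is a positive power of $n$. Apply Chernoff's bound at each point of a $\delta$-net of the interval (10). Whp, for every $\nu$ in that interval, at least $cN\delta$ pairs of $\mathcal A$ satisfy $|y_e-y_e^*(\nu)|\le C\delta$.

Square (12), sum over these pairs, and use (11). This gives
$$c\,\alpha^2N\delta\le C\delta^2n+Cn^{2\beta-1-2\theta}\log^3n.$$
Hence $\alpha^2\le Cn^{-\theta}\log^3n$, which contradicts $|\alpha|\ge\alpha_0$. Since $\alpha_0$ was arbitrary, (9) proves (iii). It also proves (ii) for $\beta>1/2$.

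**Step 5: proof of (ii) for $1/p\le\beta\le1/2$.** Fix a small $s>0$. Call a configuration $y=(y_e)_{e\in\mathcal A}$ *flat* if its matrix $P$ has an eigenpair with
$$x^TDx=n,\qquad \alpha\ge0.9,\qquad \|x\|_\infty\le sN.$$
Choose one such eigenpair measurably, and write $\nu(y)$ for its eigenvalue. We show that $\mathbb P(y\text{ is flat})\le Cs$, with $C$ independent of $s$.

The right side of (11) is now $o(1)$. For $e\in\mathcal A$, the norms $\|x_e\|$ and $\|q_e\|$ are comparable. Thus (4), (12) and lemma 3 give
$$c\le|y_e-y_e^*(\nu)|\,\|x_e\|\le C.\tag{13}$$
Put $w=c_1/(sN)$ for a small constant $c_1$. By (13), every flat configuration satisfies
$$|y_e-y_e^*(\nu(y))|\ge2w\qquad\text{for all }e\in\mathcal A.\tag{14}$$

Let $z$ be an independent copy of $y$, and let $y^e$ be $y$ with coordinate $e$ replaced by $z_e$. Consider the events
$$\Omega_e=\big\{y^e\text{ is flat and }|y_e-y_e^*(\nu(y^e))|\le w\big\}.$$
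The variable $y_e$ is independent of $y^e$. By (10) and $\theta<\beta$, the window in this event lies inside the range of $y_e$. Therefore
$$\mathbb P(\Omega_e)\ge c\,n^\theta w\,\mathbb P(y\text{ is flat}).\tag{15}$$

These events are disjoint when $s$ is small. To see this, suppose that $\Omega_e$ and $\Omega_{e'}$ both occur. Let $(\nu,x)$ and $(\tilde\nu,\tilde x)$ be the eigenpairs for $y^e$ and $y^{e'}$, and let $D$ be the degree matrix for $y^e$. The two configurations differ only at $e$ and $e'$. Testing each eigenvalue equation against the other eigenvector gives
$$(\tilde\nu-\nu)\,x^TD\tilde x=(y_e-z_e)\,x_e^TJ_{\tilde\nu}\tilde x_e+(z_{e'}-y_{e'})\,x_{e'}^TJ_{\tilde\nu}\tilde x_{e'}.\tag{16}$$
The two degree matrices differ by $o(1)$, and both vectors have cosine at least $0.9-o(1)$ with $f$. Hence $x^TD\tilde x\ge n/2$.

By (14) and the definition of $\Omega_e$, we have $|y_e-z_e|\le2|z_e-y_e^*(\nu)|$. So (13) gives $|y_e-z_e|\,\|x_e\|\le C$. The first term on the right of (16) is thus at most $CsN$ in absolute value, and by symmetry so is the second. Since $N^2\le n$,
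$$|\tilde\nu-\nu|\le CsN/n\le Cs/N\le Cs^2w.$$
For small $s$ this implies $|y_e-y_e^*(\tilde\nu)|<2w$, which contradicts (14) for $y^{e'}$.

Summing (15) over $\mathcal A$ now gives $1\ge cNw\,\mathbb P(y\text{ is flat})$. That is, $\mathbb P(y\text{ is flat})\le Cs$.

If some eigenvector converged in $L^p$, then after rescaling by $1+o(1)$ it would satisfy $x^TDx=n$ and $\alpha=1-o(1)$. It would also satisfy
$$\|x\|_\infty\le\|f\|_\infty+Cn^{1/p}\|x-f\|_{p,\pi}=o(N).$$
The configuration would be flat whp for every $s>0$, which is a contradiction. □

For two block-stochastic clusters and dense data, part (i) gives the conclusion of [12] in $L^2$ for every tail index above $3/2$. This includes scores of infinite variance. The signs of that eigenvector classify all but $o(n)$ objects correctly, and part (ii) shows that $3/2$ is the exact boundary for $L^2$ convergence.

### 3.4 Similarity Metrics

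**Bounded metrics.** The six metrics of [12] are bounded, so they satisfy (A1) and (1). Under (A2) and (A3), proposition 2 gives uniform convergence to $\varphi$. Whether the limit is piecewise constant is decided by the block-stochastic condition.

**Metrics filtered through links.** Keeping scores only on linked pairs saves computation, but it requires lighter tails. For $\gamma<1$, finite variance no longer ensures that the second eigenvector converges. For $\gamma<1/2$ we have $a_2>2$, so there are finite-variance scores for which every eigenvector is asymptotically orthogonal to the clusters.

**Truncated metrics.** If the entries of $W$ above $t$ are deleted, the proofs of lemmas 1 and 2 apply with $Z=0$. The truncated matrix then has a uniformly convergent eigenvector under (A1)–(A3) alone.

## 4 Related Work

Von Luxburg, Belkin and Bousquet [10] prove uniform eigenvector convergence for normalized spectral clustering with a continuous, strictly positive similarity function on a compact space. Our population operator is the one they use. Rohe, Chatterjee and Yu [13] prove consistency for unweighted blockmodels. Deng, Ling and Strohmer [6] obtain entrywise bounds down to the exact recovery threshold, which lies at logarithmic degree and so outside our range. Avrachenkov, Sibemberg and Van Werde [4] combine clusters with latent positions, again for unweighted links. Gallagher et al. [8] analyze embeddings of weighted adjacency matrices under exponential tail assumptions.

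The closest work on unbounded weights concerns identically distributed entries without clusters. Bordenave, Caputo and Chafaï show that the nontrivial eigenvalues of $P$ vanish under a fourth moment assumption [2]; as we recall, Z. Chi later reduced this to two moments. They also describe the limiting spectrum for heavy tails [3]. Soshnikov [15] and Auffinger, Ben Arous and Péché [1] show that the largest entries of heavy-tailed matrices produce their extreme eigenvalues. Zhang and Rohe [18] explain how small sets of low conductance mislead normalized cuts. The obstruction in proposition 2 is of this known kind.

We know of no earlier counterpart to proposition 3, although its proof uses several familiar ideas. Step 1 is the usual resolvent reduction for low-rank perturbations [5]. Using a density to keep random levels away from a given point goes back to Wegner [17]. The spreading of one state over many nearby levels, which underlies part (iii), is the resonance mechanism studied by Fano [7].

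## 5 Discussion and Conclusions

The existence of an informative eigenvector and its selection by the algorithm have different thresholds. For dense data with power-law densities, under (A1)–(A3), they occur at tail indices $3/2$ and $2$. The $L^p$ thresholds $2-1/p$ interpolate between them.

Three questions remain open. First, we have not determined the thresholds for $p<2$. The orthogonality in proposition 3(iii) may be caused by a few large entries, so it does not rule out an eigenvector with mostly correct signs. Second, proposition 3 uses tail densities to keep large scores from accumulating at one value, so it does not cover discrete tails. Third, our resolvent bound requires polynomially growing degrees.

## Appendix

We use two published results.

- **Matrix Bernstein inequality [16].** Suppose that independent, centered, symmetric $n\times n$ matrices $X_\ell$ satisfy $\|X_\ell\|\le t$ and $\|\sum\mathbb EX_\ell^2\|\le\sigma^2$. Then $\mathbb P(\|\sum X_\ell\|>s)\le2n\exp\big(-s^2/(2\sigma^2+2ts/3)\big)$.
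- **Spectra of kernel matrices [9, Theorem 3.1].** Let $L\in L^2(\mu\otimes\mu)$ be symmetric. The eigenvalues of $(L(\xi_i,\xi_j)\mathbf 1_{i\ne j}/n)$ converge almost surely to those of the integral operator of $L$. The convergence is in $\ell^2$, after padding with zeros and matching optimally.

**Proof of lemma 1.** Given the states, (A1) gives $\mathbb EW_{ij}^{1+\eta}\le Cn^{-1-4\kappa}$. Hence
$$\mathbb P(W_{ij}>t)\le Cn^{-1-2\kappa},\qquad \mathbb E[W_{ij};W_{ij}>t]\le Cn^{-1-3\kappa}.$$
A given row has at least $\lceil1/\kappa\rceil$ entries above $t$ with probability $O(n^{-2})$. A union bound and Markov's inequality give (a) for $W$. It holds for $W'$ because $W'\le W$ entrywise.

The same two estimates give the formula for $M$. The entries of $E$ are bounded by $t$ and have variance at most $Ct/n$. Matrix and scalar Bernstein inequalities therefore give $\|E\|+\|Eg\|_\infty\le C\sqrt{t\log n}$ whp. Hoeffding's inequality, applied given $\xi_i$ for each $i$, gives $\|Mg-h\,\mathcal Pg\|_\infty=o(1)$. This proves (b).

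Taking $g=1$ shows that the row sums of $M+E$ are $h(\xi_i)+o(1)$. With (a), this gives $c\le D'_{ii}\le C$, $\sum_id_i\le Cn$ and $\pi_i\ge c/n$. A row of $W$ with no entry above $t$ equals the corresponding row of $M+E$. On these rows, $Pg-\mathcal Pg$ is uniformly $o(1)$. On the other rows it is bounded, and their total degree is $o(n)$. This proves (c). □

**Proof of lemma 2.** Choose $r$ so that $[\lambda-4r,\lambda+4r]$ avoids $0$, $\pm1$ and the other eigenvalues of $\mathcal P$. Put $\Theta=\operatorname{diag}(h(\xi_i))$ and $\zeta=\max W'_{ij}\le\varepsilon$. Lemma 1 gives
$$\|Z\|_\infty\le C\zeta,\qquad \|D'-\Theta\|\le C\zeta+o(1),\qquad \|E\|_\infty\le C.$$
Thus $D'^{-1/2}W'D'^{-1/2}$ is within $C\varepsilon+o(1)$, in operator norm, of the kernel matrix of $k(\xi,\xi')/\sqrt{h(\xi)h(\xi')}$. For small $\varepsilon$, [9] and Weyl's inequality give the uniqueness of $\lambda'$ and its position in the spectrum.

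The entries of $(\lambda D'-W')f$ are at most $C\zeta+o(1)$ in absolute value. Outside the $o(n)$ nonzero rows of $Z$, they are uniformly $o(1)$. Also $f^TD'f=n+o(n)$. Expanding $f$ in a $D'$-orthogonal eigenbasis now gives $\lambda'=\lambda+o(1)$ and $\|v-f\|=o(\sqrt n)$.

Let $z$ be complex with $|z-\lambda|\le2r$. In the Neumann series for $(z\Theta-E)^{-1}$, the $j$th term has $\|\cdot\|_\infty$-norm at most
$$C^{j+1}\min\big(1,\sqrt n\,n^{-j\kappa/3}\big).$$
The sum of these bounds stays bounded as $n\to\infty$. For small $\varepsilon$, a second Neumann series gives $\|(zD'-E-Z)^{-1}\|_\infty\le C$. Since $\|Mx\|_\infty\le C\|x\|/\sqrt n$, every vector $x$ satisfies
$$\|x\|_\infty\le C\|(zD'-W')x\|_\infty+C\|x\|/\sqrt n.\tag{17}$$
Taking $z=\lambda'$ and $x=v-f$ completes (a).

The circle $|z-\lambda|=2r$ is at distance at least $r$ from the spectrum, so $\|(zD'-W')^{-1}\|\le C$ on it. By (17), the same bound holds in $\|\cdot\|_\infty$. Since $v$ has bounded entries, $\|G(z)\|_\infty\le C$ on the circle. The function $G$ is symmetric and is analytic inside the circle. Let $\bar G_{ij}$ be $2+2/r$ times the average of $|G_{ij}|$ over the circle. Cauchy's formulas give (b). □

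**Proof of lemma 3.** Each entry of $W'G$ is at most $\varepsilon\|\bar G\|_\infty$ in absolute value. So (2) gives, for large $n$,
$$G_{ee}(\nu)=\nu^{-1}\operatorname{diag}(1/h_i,1/h_j)+O(\varepsilon),\qquad h_i=h(\xi_i).$$
For small $\varepsilon$, the matrix $A=\operatorname{sgn}(\lambda)G_{ee}(\nu)$ therefore has eigenvalues in $[c,C]$, with constants independent of $\varepsilon$. Put $\Gamma=\operatorname{sgn}(\lambda)A^{-1/2}J_\nu^{-1}A^{-1/2}$. Then
$$H_e(y,\nu)=\operatorname{sgn}(\lambda)\,A^{1/2}(y^{-1}\Gamma-I)A^{1/2}.$$
The eigenvalues of $J_\nu$ are $1-\nu$ and $-1-\nu$. Hence $\Gamma$ has one positive and one negative eigenvalue, each with absolute value in $[c,C]$. Let $y_e^*(\nu)$ be the positive one. It exceeds $2\varepsilon$ for small $\varepsilon$, and it is Lipschitz by lemma 2(b). The factorization gives both the bound on the inverse and a unit null vector $u$.

The first coordinate of the equation $u=y_e^*J_\nu G_{ee}u$ reads
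$$(1+y_e^*/h_i)\,u_i=\frac{y_e^*}{\nu h_j}\,u_j+O(\varepsilon).$$
For small $\varepsilon$, this forces $|u_i|,|u_j|\ge c$ and $\lambda u_iu_j>0$. If $e$ is eligible, then $u_if_i$ and $u_jf_j$ have the same sign, so $|u^Tf_e|\ge c$. Since $\|v-f\|_\infty\le C\varepsilon+o(1)$, we conclude that $|u^Tv_e|\ge c/2$ for small $\varepsilon$. □
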